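\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{result}{Result}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\kclique}{k\text{-}\mathsf{CLIQUE}_\beta}
\newcommand{\Repair}{\mathsf{Repair}}
\newcommand{\Pull}{\mathsf{Pull}}
\newcommand{\Recompute}{\mathsf{Recompute}}
\newcommand{\Write}{\mathsf{Write}}
\newcommand{\rec}{\operatorname{rec}}

\title{Memoryless $(1-\eps)$-Approximate Maximum Matching in the Distributed Vertex Partition Model under Fully Dynamic Batch Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study approximate maximum matching in a dynamic graph whose $n$ vertices are partitioned among $k$ players. Any two players can exchange $O(\beta\log n)$ bits per round, local computation is unrestricted, and an adaptive adversary changes the graph in batches of $\ell$ edges. Robinson and Zhu showed how to maintain a $\frac23$-approximation under insertions in $\widetilde O(\lceil \ell/\sqrt{\beta k}\rceil)$ rounds per batch.

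We give two randomized algorithms that process each batch in $O\bigl(\frac{\ell+\log n}{\beta k}+\log(\beta k)\bigr)$ rounds with high probability. Both are memoryless: between batches, a player keeps only its input and its output. Our results are as follows.
\begin{itemize}
\item For every constant $\eps>0$, the first algorithm handles insertions \emph{and deletions}, and maintains a maximal matching that is $(1-\eps)$-approximate with high probability.
\item The second algorithm handles insertions and maintains the invariant of Robinson and Zhu, a maximal matching without 3-augmenting paths.
\item Suppose that $\beta k\log(\beta k)+\log n\le \ell\le (n/k)^{1-\delta}$ for a constant $\delta>0$. Then the second algorithm is optimal up to a constant factor and, for $\eps<\frac14$, the first is optimal up to a factor of $O(\log n)$.
\end{itemize}
\end{abstract}

\section{Introduction}

A graph that is too large for one machine is commonly stored by giving each machine some of the vertices, together with their adjacency lists. When the graph changes, the machines should be able to update a solution with an amount of communication that depends on the size of the change, and without copying the graph. Robinson and Zhu~\cite{RZ} studied this question for approximate maximum matching. Their main theorem maintains a $\frac23$-approximation under batches of edge insertions. We improve the update time of that theorem, raise its approximation ratio to $1-\eps$, and allow deletions.

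\subsection{The $k$-Clique Message Passing Model}

We use the $\kclique$ model of~\cite{LRZ,RZ}. There are $k\ge2$ players $P_1,\dots,P_k$ and a graph $G$ on $n\ge k$ vertices with IDs of $O(\log n)$ bits. The adversary chooses a balanced partition of the vertices among the players. The player who receives a vertex is its \emph{host}, and knows the IDs and hosts of its neighbors. A \emph{word} consists of $O(\log n)$ bits. In each synchronous round, every player may send $\beta\ge1$ words to every other player. We write
\[
B=\beta k,
\]
so that a player can receive $\Theta(B)$ words per round. The players know $n$, $k$ and $\beta$, and have private random bits. Only rounds are counted; local computation is unrestricted. Our upper bounds do not use the balance of the partition.

\subsection{Dynamic Updates}

The graph starts with no edges and is changed by a sequence of nonempty \emph{batches} of edge insertions and deletions. We write $\ell$ for the size of the current batch. The adversary is \emph{adaptive}: it sees the entire execution so far before choosing a batch. Each player is told the updates incident to its vertices. The players then revise their previous output, and the number of rounds they need is the \emph{update time}. The output of a player consists of the matched edges incident to its vertices.

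Following~\cite{RZ}, an algorithm is \emph{memoryless} if, between batches, the players store nothing except their input and output. Working memory during an update is not restricted. Some limit on the stored state is needed to make the problem meaningful. Without one, every player could keep a copy of $G$ and solve any problem in $O(\lceil\ell/B\rceil)$ rounds per batch~\cite{LRZ}.

An event holds \emph{with high probability} (w.h.p.) if it has probability at least $1-n^{-c}$, where $c\ge1$ is an arbitrary constant fixed in advance. Logarithms are to base two.

\medskip\noindent\textbf{Approximate Maximum Matching.}
Let $\mu(G)$ be the size of a maximum matching of $G$. A matching $M$ is \emph{$\alpha$-approximate} if $|M|\ge\alpha\mu(G)$. A vertex is \emph{free} if $M$ does not cover it, and otherwise its partner in $M$ is its \emph{mate}. An \emph{augmenting path} is an alternating path between two distinct free vertices, and a \emph{3-augmenting path} is one with three edges. A maximal matching is $\frac12$-approximate, and it is $\frac23$-approximate if it has no 3-augmenting path~\cite{HK}.

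\subsection{Contributions and Technical Challenges}

To our knowledge, the best previous bounds for ratios above $\frac12$ that do not rely on copying the graph are those of~\cite{RZ}. They maintain a maximal matching without 3-augmenting paths in $\widetilde O(\lceil\ell/\sqrt{\beta k}\rceil)$ rounds per batch of insertions. They handle deletions one at a time, in $O(\lceil\sqrt m/(\beta k)\rceil)$ rounds each, where $m$ is the number of edges. Our main result is the following.

\begin{result}[informal; see Theorem~\ref{thm:main}]\label{res:1}
For every constant $\eps>0$, a memoryless algorithm maintains a maximal matching that is $(1-\eps)$-approximate w.h.p., under batches of insertions and deletions. Its update time is $O\bigl(\frac{\ell+\log n}{\beta k}+\log(\beta k)\bigr)$ w.h.p., and is $O(1)$ w.h.p.\ if $\ell+\log n\le(\beta k)^{1-\delta}$ for a constant $\delta>0$.
\end{result}

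The bound holds for each batch, without amortization. In particular, a single insertion or deletion takes $O(1)$ rounds when $\beta k\ge\log^2n$, however dense the graph is.

The difficulty is that a search for augmenting paths normally labels the vertices it has reached. One small batch does not pay for the whole search, and a memoryless algorithm cannot keep the labels until the next batch. We avoid labels by changing the matching as the search proceeds. If a free vertex $x$ is adjacent to a vertex $v$ with mate $w$, we can match $v$ to $x$ and free $w$. The matching keeps its size, and the fact that $w$ is free now records that the search has reached $w$. A random coloring of the vertices directs these moves, so that free vertices travel along a constant fraction of the short augmenting paths. When two free vertices become adjacent, we match them.

This process needs only $O(\log n)$ bits of state in the entire network: the name of the coloring and two counters. We store these bits in the matching as well. A maximal matching that is far from maximum admits many independent local changes that preserve maximality, and we use them to give a checksum of the matching any value we want. Storing the state may fail when the matching is close to maximum, but then we can afford to lose it.

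Result~\ref{res:1} has three limitations. Its hidden constant is doubly exponential in $1/\eps$. The algorithm uses two fixed tables, independent of the graph, whose existence we prove by the probabilistic method, so we do not claim efficient local computation. Finally, its matching may have some 3-augmenting paths. For insertions, our second algorithm keeps the exact invariant of~\cite{RZ} and needs no tables.

\begin{result}[informal; see Theorems~\ref{thm:inc} and~\ref{thm:lb}]\label{res:2}
Under batches of insertions, a memoryless algorithm maintains a maximal matching without 3-augmenting paths, with the update time of Result~\ref{res:1}. If $\ell$ lies between a large constant and $n/(3k)$, then this task requires $\Omega\bigl(\frac{\ell\log(n/(k\ell))}{\beta k\log n}\bigr)$ rounds, and any constant approximation ratio above $\frac34$ requires $\Omega\bigl(\frac{\ell}{\beta k\log n}\bigr)$ rounds.
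\end{result}

The bounds of~\cite{RZ} for this invariant are $\widetilde O(\lceil\ell/\sqrt{\beta k}\rceil)$ and $\Omega(\ell/(\beta k\log n))$. Result~\ref{res:2} improves both. It shows that the update time is $\Theta(\ell/(\beta k))$ whenever $\beta k\log(\beta k)+\log n\le\ell\le(n/k)^{1-\delta}$ for a constant $\delta>0$.

\subsection{Additional Related Work}

Li, Robinson and Zhu~\cite{LRZ} studied maximal matching in this model. Their update time is $\widetilde O(\lceil\ell/(\beta k)\rceil)$ for an oblivious adversary and a random partition, and $\widetilde O(\lceil\ell/\sqrt{\beta k}\rceil)$ for an adaptive adversary. Latypov, Lenzen and Uitto~\cite{LLU} recently studied static maximal matching of nearly regular graphs under a random partition. In the MPC model, Italiano et al.~\cite{ILMP} maintain a $\frac23$-approximation under single updates. Nowicki and Onak~\cite{NO} maintain a maximal matching under batches, using the fact that the endpoints of the batch cover all edges that need attention. We use this fact too. The boosting framework of Mitrovi\'c and Sheu~\cite{MS} gives $(1-\eps)$-approximations in several models with polynomial dependence on $1/\eps$, but it stores its search structures.

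Several of our ingredients have earlier sources. Finding short augmenting paths through random layers is due to McGregor~\cite{McG}. Moving a free vertex by rematching a neighbor appears in the work of Neiman and Solomon~\cite{NS} and in~\cite{RZ}. Gupta and Peng~\cite{GP} exploit the fact that an approximation degrades slowly under updates. Our sampling routine is a form of the filtering method of Lattanzi et al.~\cite{LMSV}, and assignments with bounded multiplicity are used to find augmenting paths by Konrad, Magniez and Mathieu~\cite{KMM}. We shorten the description of the coloring by Newman's argument~\cite{New}. Storing a message when only the writer knows which positions can be changed is the defective memory problem of Kuznetsov and Tsybakov~\cite{KT}, and our decoder is a zero-error disperser, as in the approach of Gabizon and Shaltiel~\cite{GS} to that problem.

\section{Preliminaries}

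We assume that $n$ exceeds a sufficiently large constant, since otherwise the players can collect the whole graph. We use the following routing primitive.

\begin{lemma}[Spreading~{\cite[Lemma 3.1]{LRZ}}]\label{lem:spread}
Any $N$ words, located at arbitrary players, can be made known to all players deterministically in $O(\lceil N/B\rceil)$ rounds.
\end{lemma}

Two more operations take $O(\lceil N/B\rceil)$ rounds. First, if every player holds a vector of $N$ words, all players can learn the sum of the vectors: the coordinates are divided evenly among the players, who add them up and spread the results. Second, if the players hold $n^{O(1)}$ items of $O(1)$ words each, all players can learn $N$ independent uniform samples. For this, the players announce how many items they hold, $P_1$ spreads $N$ random indices, and the owners spread the selected items.

We use the Chernoff bound in the following form. Suppose that each of the indicator variables $X_1,X_2,\dots,X_z$ satisfies $\Pr[X_j=1\mid X_1,\dots,X_{j-1}]\ge p_j$, and let $E\le\sum_jp_j$. Then
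\begin{equation}\label{eq:chernoff}
\Pr\Bigl[\sum\nolimits_jX_j\le E/2\Bigr]\le e^{-E/8}.
\end{equation}

Our running times are expressed by the increasing function
\[
\tau(x)=\frac xB+\frac{\log B}{\log(2+B/x)}\qquad(x\ge1).
\]
It satisfies $\frac12\le\tau(x)\le x/B+\log B$ and $\tau(O(x))=O(\tau(x))$. If $x\le B^{1-\delta}$, then $\tau(x)\le1+1/\delta$.

\begin{lemma}[Greedy selection]\label{lem:greedy}
Let $s\le n^{O(1)}$, and suppose that the players hold $N\le k(s+2)^{O(1)}$ candidates of $O(1)$ words each. Suppose that a nonempty family of \emph{feasible} sets of candidates is closed under taking subsets, that feasible sets have size at most $s$, and that any player who is shown a set can decide whether it is feasible. Then a Las Vegas algorithm makes a maximal feasible set known to all players in $O(\tau(s+\log n))$ rounds w.h.p.
\end{lemma}

\begin{proof}
All players maintain a feasible set $A$, initially empty. A candidate outside $A$ is \emph{live} if adding it keeps $A$ feasible. A candidate that stops being live never becomes live again. In one iteration, the players draw $B$ independent uniform samples from the currently live candidates. They go through the samples in order, and add each to $A$ if it is still live. An iteration takes $O(1)$ rounds, and the algorithm stops when no candidate is live.

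Let $\sigma=s+\log n$ and $\rho=\min\{\frac12,\sigma/B\}$. Call a sample \emph{open} if, just before it is examined, at least a $\rho$ fraction of the candidates that were live at the start of its iteration are still live. Conditioned on all earlier samples, an open sample is accepted with probability at least $\rho$. At most $s$ samples are ever accepted, so by~\eqref{eq:chernoff} there are $O(\sigma/\rho)$ open samples w.h.p. Hence $O(\sigma/(\rho B))=O(1+\sigma/B)$ iterations consist only of open samples.

Every other iteration multiplies the number of live candidates by less than $\rho$, so there are at most $1+\log N/\log(1/\rho)$ such iterations. The lemma follows because $\log N=O(\log B+\sigma/B)$ and $\log(1/\rho)\ge\frac12\log(2+B/\sigma)$.
\end{proof}

\begin{lemma}[Packing]\label{lem:pack}
Let $S$ be a set of at most $s\le n^{O(1)}$ vertices that is known to all players. Suppose that each candidate is a set of at most four elements, described by $O(1)$ words, with at least one element in $S$ and at most one outside $S$. Then, for any number of candidates, a Las Vegas algorithm makes a maximal family of pairwise disjoint candidates known to all players in $O(\tau(s+\log n))$ rounds w.h.p.
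\end{lemma}

\begin{proof}
Each player removes duplicate sets and groups its candidates by their intersection with $S$. It keeps $s+1$ candidates from each group, or the whole group if it is smaller. Apply Lemma~\ref{lem:greedy} to the $k(s+2)^{O(1)}$ candidates that are kept. The resulting family has at most $s$ members, and so it uses at most $s$ elements outside $S$. If a discarded candidate were disjoint from all its members, then so would be one of the $s+1$ candidates kept from the same group. This would contradict maximality.
\end{proof}

As a first application, suppose that every edge between free vertices has an endpoint in a known set $S$. The procedure $\Repair(S)$ announces which vertices of $S$ are free. The host of each free vertex $x$ forms a candidate $\{v,x\}$ for every free neighbor $v\in S$, and the family given by Lemma~\ref{lem:pack} is added to the matching. This makes the matching maximal in $O(\tau(|S|+\log n))$ rounds w.h.p.

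\section{A Fully Dynamic $(1-\eps)$-Approximate Maximum Matching Algorithm}

This section proves Result~\ref{res:1}.

\begin{theorem}\label{thm:main}
For every constant $\eps\in(0,1)$, there is a memoryless randomized $\kclique$ algorithm with the following guarantees against an adaptive adversary. Each batch of $\ell$ edge insertions and deletions is processed w.h.p.\ in
\[
O(\tau(\ell+\log n))=O\Bigl(\frac{\ell+\log n}{\beta k}+\log(\beta k)\Bigr)
\]
rounds. The output is always a maximal matching and, for every $J$, the output after the $J$-th batch is $(1-\eps)$-approximate w.h.p.
\end{theorem}

\subsection{Description and Analysis of the Algorithm}

We first describe how free vertices are moved, and show that doing so enlarges the matching. We then treat matchings that are small compared with the batch, and explain how to store the state in the output. The update procedure in Section~\ref{sec:update} combines these parts.

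\subsection*{Parameters and Colorings}

Let $\eta=\eps/2$, $t=\lceil2/\eta\rceil$ and $p=(t+2)^{-(2t+2)}$. Let $\alpha_0$ be the largest power of $\frac12$ that is at most $p\eta/4$, and define
\[
\alpha_i=2^{-22}\alpha_{i-1}^3,\quad K_i=64/\alpha_{i-1}\quad(1\le i\le t),\qquad\gamma=\alpha_t,\qquad C=16/\gamma .
\]
These numbers depend only on $\eps$. The $K_i$ are increasing integers with $\sum_i2/K_i\le1$, and $C$ is an integer with $C\ge144/\eta$. We also put $\xi=n^{-c-5}$ and $\lambda=\lceil c_1\log n\rceil$, where $c_1$ is a sufficiently large constant.

A matching $M$ is \emph{deficient} if $|M|<(1-\eta)\mu(G)$. We write an augmenting path with $r$ matched edges as
\begin{equation}\label{eq:path}
(w_0,v_1,w_1,\dots,v_r,w_r,v_{r+1}),
\end{equation}
where $w_0$ and $v_{r+1}$ are free and $\{v_j,w_j\}\in M$ for $1\le j\le r$. The path is \emph{short} if $1\le r\le t$.

\begin{lemma}\label{lem:paths}
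A deficient maximal matching $M$ has at least $\eta|M|/2$ vertex-disjoint short augmenting paths.
\end{lemma}

\begin{proof}
The symmetric difference of $M$ and a maximum matching contains at least $\mu(G)-|M|\ge\eta|M|$ vertex-disjoint augmenting paths. By maximality, each contains a matched edge. At most $|M|/(t+1)\le\eta|M|/2$ of them contain more than $t$ matched edges.
\end{proof}

A \emph{coloring} $\chi$ maps the possible IDs to $\{*,0,1,\dots,t\}$. A sequence of the form~\eqref{eq:path} is \emph{well colored} if $\chi(w_j)=j$ and $\chi(v_j)=*$ for all $j$. The next lemma provides the first of our two tables.

\begin{lemma}\label{lem:colors}
There is a list of $H=\lceil n^2/\xi^2\rceil$ colorings with the following property. Let $\mathcal P$ be any family of at least $\eta\lambda/2$ sequences of the form~\eqref{eq:path}, with $1\le r\le t$, whose entries are at most $n$ IDs, all distinct. Then all but a $\xi$ fraction of the colorings in the list make at least $p|\mathcal P|/2$ of the sequences well colored.
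\end{lemma}

\begin{proof}
Under a uniformly random coloring, the sequences of $\mathcal P$ are well colored independently, each with probability at least $p$. By~\eqref{eq:chernoff}, such a coloring fails for $\mathcal P$ with probability at most $e^{-p\eta\lambda/16}\le\xi/2$. Choose $H$ colorings independently. By Hoeffding's inequality~\cite{Hoe}, more than $\xi H$ of them fail for $\mathcal P$ with probability at most $e^{-H\xi^2/2}\le e^{-n^2/2}$. There are only $2^{O(n\log n)}$ families, so some list works for all of them.
\end{proof}

All players use the lexicographically first such list, which they can compute without communication. A coloring is then named by $O(\log n)$ bits.

\subsection*{Moving Free Vertices}

Suppose that $x$ is free, $\{x,v\}$ is an edge, and $\{v,w\}\in M$. The \emph{rotation} $(x,v,w)$ replaces $\{v,w\}$ by $\{x,v\}$ in $M$. We call it a rotation \emph{at} $v$. For a maximal matching $M$ and $1\le i\le t$, the procedure $\Pull(\chi,i,z)$ uses rotations to exchange free vertices of color $i-1$ for free vertices of color $i$.
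\begin{enumerate}
\item Draw $z$ matched vertices independently and uniformly, and announce them with their mates. Let $S$ be the set of drawn vertices that have color $*$ and a mate of color $i$.
\item Give every free vertex $x$ of color $i-1$ the \emph{slots} $(x,1),\dots,(x,K_i)$. The host of $x$ forms a candidate $\{v,(x,\kappa)\}$ for each of these slots and each neighbor $v\in S$ of $x$. Apply Lemma~\ref{lem:pack} to obtain a maximal assignment of vertices of $S$ to distinct slots.
\item For each $x$ with an occupied slot, $P_1$ independently chooses and announces one of the $K_i$ slots of $x$, uniformly at random. If the chosen slot is occupied by a vertex $v$ with mate $w$, perform the rotation $(x,v,w)$.
\item Call $\Repair$ on the set of vertices freed in Step~3.
\end{enumerate}
The rotations in Step~3 are vertex-disjoint: each $x$ and each $v$ is used at most once, and the colors prevent two vertices of $S$ from being mates. Thus the procedure never decreases $|M|$ and ends with a maximal matching. It takes $O(\tau(z+\log n))$ rounds w.h.p.

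Most vertices of $S$ may lie on no augmenting path. The slots prevent them from taking all the free vertices that the others need.

\begin{lemma}\label{lem:pull}
Write $\alpha=\alpha_{i-1}$, and consider a call $\Pull(\chi,i,z)$ with $\lambda\le z\le|M|/K_i$ and $|M|\le2\nu$. Let $U$ be a set of at least $\alpha\nu/2$ vertices of color $*$, fixed before the call, whose mates have color $i$. Suppose that each $v\in U$ has a free neighbor $x(v)$ of color $i-1$, and that these neighbors are distinct. Then, with probability at least $1-\xi$, the call performs rotations at $2^{-13}\alpha^2z$ or more vertices of $U$.
\end{lemma}

\begin{proof}
We have $z\le2\nu/K_i=\alpha\nu/32$. Each draw is therefore a previously undrawn vertex of $U$ with conditional probability at least $(\alpha\nu/2-\alpha\nu/32)/(4\nu)\ge\alpha/16$. By~\eqref{eq:chernoff}, $|S\cap U|\ge\alpha z/32$ except with probability $e^{-\alpha z/128}$.

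If $v\in S\cap U$ gets no slot, then all slots of $x(v)$ are occupied. At most $z/K_i=\alpha z/64$ vertices have all their slots occupied, and the vertices $x(v)$ are distinct. So at least $\alpha z/64$ vertices of $U$ get a slot, whichever maximal assignment is found.

Now fix the assignment. The number of vertices $x$ whose chosen slot is occupied by a vertex of $U$ is a sum of independent indicators. Its mean is at least $\alpha z/(64K_i)=2^{-12}\alpha^2z$, so it is at least $2^{-13}\alpha^2z$ except with probability $\exp(-2^{-15}\alpha^2z)$. Since $z\ge\lambda$, the two failure probabilities add up to at most $\xi$.
\end{proof}

\subsection*{Phases}

\begin{definition}\label{def:phase}
Let $q_i=\lfloor|M|/K_i\rfloor$, evaluated at the start of the call of $\Pull$ under consideration. A \emph{phase} begins with a maximal matching of size $\nu\ge\lambda$ and a coloring $\chi$ drawn afresh, uniformly from the list. It then runs \emph{stages} $i=1,\dots,t$. Stage $i$ consists of calls $\Pull(\chi,i,z)$ with $\lambda\le z\le q_i$. It ends with the first call for which the values of $z$ used in the stage add up to at least $q_i$. Outside the calls, $G$ and $M$ may change in any way, provided that $M$ is a maximal matching whenever a call starts. These changes and the values of $z$ may depend on the entire past, including $\chi$.
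\end{definition}

We count the following \emph{disturbances} during a phase, with multiplicity. An edge deletion disturbs its two endpoints. A rotation in Step~3 of $\Pull$ disturbs no vertex. Every other operation on $M$ disturbs the vertices that gain, lose or change a mate. In particular, each edge added by $\Repair$ causes two disturbances, also when $\Repair$ is called by $\Pull$.

The next lemma says that a phase that starts from a deficient matching has many disturbances. We will ensure that deletions and bookkeeping account for too few of them, so that the matching must gain edges.

\begin{lemma}\label{lem:phase}
Suppose that a phase begins with a deficient matching of size $\nu$. The probability that the phase is completed with at most $\gamma\nu$ disturbances is at most $n^{-c-3}$.
\end{lemma}

\begin{proof}
Fix the paths of Lemma~\ref{lem:paths} before $\chi$ is drawn. By Lemma~\ref{lem:colors}, at least $p\eta\nu/4\ge\alpha_0\nu$ of them are well colored, except with probability $\xi$. From now on we consider only these paths. At any moment, call such a path, written as in~\eqref{eq:path}, \emph{$i$-ready} if $i\le r$ and
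\begin{itemize}
\item none of its vertices has been disturbed in this phase;
\item $w_i$ and $v_{r+1}$ are free; and
\item $\{v_j,w_j\}\in M$ for all $i<j\le r$.
\end{itemize}
Initially, all the paths are $0$-ready. All edges of an $i$-ready path are still in $G$. Hence, whenever $M$ is maximal, an $i$-ready path has $r>i$.

Consider a rotation $(x,v,w)$ performed by $\Pull$ in stage $i$. Its three vertices have colors $i-1$, $*$ and $i$. It has the following properties.
\begin{enumerate}
\item[(a)] It makes at most three paths stop being $(i-1)$-ready, since it involves only three vertices.
\item[(b)] It leaves every $i$-ready path $i$-ready. Indeed, the free vertices $w_i$ and $v_{r+1}$ of such a path do not have color $i-1$, and its edges $\{v_j,w_j\}$ with $j>i$ have no endpoint of color $i$.
\item[(c)] If $v$ is the vertex $v_i$ of an $(i-1)$-ready path with $r\ge i$, then the path becomes $i$-ready. Indeed, $w_i$ becomes free, and the later vertices are unaffected as in (b). We say that the path is \emph{promoted}.
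\end{enumerate}
By (b), a promoted path stays $i$-ready throughout the stage unless it is disturbed. In particular, it is promoted only once in the stage.

Suppose that a call of stage $i$ starts with $|M|\le2\nu$ and with at least $\alpha_{i-1}\nu/2$ paths that are $(i-1)$-ready. Apply Lemma~\ref{lem:pull} to their vertices $v_i$, with $x(v_i)=w_{i-1}$. Conditioned on the past, the call promotes at least $2^{-13}\alpha_{i-1}^2z$ paths, except with probability $\xi$. A phase has at most $tn$ calls. Thus, except with probability $(tn+1)\xi\le n^{-c-3}$, the coloring succeeds and so does every call that starts under these conditions.

Assume that this happens, and that the phase is completed with at most $\gamma\nu$ disturbances. Then $\nu/2\le|M|\le2\nu$ throughout. We show by induction that at least $\alpha_i\nu$ paths are $i$-ready at the end of stage $i$, where $i=0$ refers to the beginning of the phase.

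Let $i\ge1$ and $\alpha=\alpha_{i-1}$, and let $Z_i$ be the sum of the values of $z$ in stage $i$. At every call, $q_i\ge1$ and therefore $\nu/(4K_i)\le q_i\le2\nu/K_i$. The rule for ending a stage gives
\[
2^{-8}\alpha\nu=\frac{\nu}{4K_i}\le Z_i\le\frac{4\nu}{K_i}=\frac{\alpha\nu}{16}.
\]
The calls of the stage perform at most $Z_i$ rotations, and each disturbance affects at most one path. By (a), the number of $(i-1)$-ready paths stays at least $\alpha\nu-3\alpha\nu/16-\gamma\nu\ge\alpha\nu/2$ during the stage. So every call succeeds, and the stage promotes at least
\[
2^{-13}\alpha^2Z_i\ge2^{-21}\alpha^3\nu=2\alpha_i\nu
\]
distinct paths. At most $\gamma\nu\le\alpha_i\nu$ of them are disturbed, which completes the induction.

Hence some path is $t$-ready at the end of stage $t$. The matching is maximal at that moment, so this path has $r>t$. This contradicts the fact that it is short.
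\end{proof}

\subsection*{Small Matchings}

If $|M|=O(\ell+\log n)$, we can afford to run several whole phases within one batch. A phase needs $|M|=\Omega(\log n)$, so we first deal with smaller matchings.

\begin{lemma}\label{lem:exact}
Given a maximal matching of size $O(\log n)$, a Las Vegas algorithm computes a maximum matching in $O(\tau(\log n))$ rounds w.h.p.
\end{lemma}

\begin{proof}
Announce the set $W$ of matched vertices. The set $X$ of free vertices spans no edge. The neighbors of any vertex within $W$ can be described by $|W|$ bits, which is $O(1)$ words. Call a subset of $X$ feasible if some matching covers it. The feasible sets form a transversal matroid~\cite{EF} of rank at most $|W|$.

Each player computes a basis of its own free vertices and offers these vertices, with their neighborhoods, as candidates. The candidates span the matroid, so Lemma~\ref{lem:greedy} returns a basis $Y$ of $X$. After spreading the adjacency matrix of $G[W]$, all players know $G[W\cup Y]$ and compute the same maximum matching of it.

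It remains to show that $\mu(G[W\cup Y])=\mu(G)$. Let $M^*$ be a maximum matching of $G$, and let $W'\subseteq W$ be the set of vertices that it matches into $X$. The Mendelsohn--Dulmage theorem~\cite{MD} states that, if a set on one side of a bipartite graph and a set on the other side can each be covered by a matching, then one matching covers both. So some matching between $W$ and $X$ covers $W'\cup Y$. As $Y$ is a basis, this matching covers no other vertex of $X$, and hence it matches $W'$ into $Y$. Its edges at $W'$ can replace the edges of $M^*$ at $W'$.
\end{proof}

The procedure $\Recompute$ starts from a maximal matching $M$. If $|M|<K_t\lambda$, it applies Lemma~\ref{lem:exact}. Otherwise, it runs $\lceil2/\gamma\rceil$ phases, in which stage $i$ is a single call with $z=q_i\ge\lambda$.

\begin{lemma}\label{lem:recompute}
$\Recompute$ returns a maximal matching and takes $O(\tau(|M|+\log n))$ rounds w.h.p. The result is deficient with probability $O(n^{-c-3})$.
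\end{lemma}

\begin{proof}
Only the second case needs an argument. The size of the matching never decreases and stays between $\mu(G)/2$ and $\mu(G)$, which gives the time bound. If the result is deficient, then every phase began with a deficient matching. All disturbances come from added edges. So, unless the event of Lemma~\ref{lem:phase} occurs in some phase, each phase adds more than $\gamma\nu/2\ge\gamma\mu(G)/4$ edges. In total, more than $\mu(G)/2$ edges are added, which is impossible.
\end{proof}

\subsection*{Storing the State in the Matching}

To continue a phase in the next batch, it suffices to know its \emph{record} $(\chi,i,a)$. Here $\chi$ is the coloring, given by its position in the list, $i\in\{1,\dots,t\}$ is the stage, and $a\in\{0,\dots,n\}$ is the sum of the values of $z$ used in the stage so far. The set $\mathcal R$ of records has size $Ht(n+1)=n^{O(1)}$.

Let $L=\lceil2\log|\mathcal R|\rceil$. This number does not depend on $c_1$, so we may assume that $L\le\lambda$. Identify the possible IDs with distinct nonzero elements of a field $\mathbb F$ of characteristic two and size $n^{O(1)}$, and define
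\[
h(v)=(v,v^2,\dots,v^{2L})\in\mathbb F^{2L}.
\]
The next lemma provides our second table.

\begin{lemma}\label{lem:decoder}
There is a function $f\colon\mathbb F^{2L}\to\mathcal R$ with the following property. For every $y\in\mathbb F^{2L}$, all distinct IDs $u_1,u_1',\dots,u_L,u_L'$, and every $R\in\mathcal R$, there is a set $I\subseteq\{1,\dots,L\}$ with
\[
f\Bigl(y+\sum_{j\in I}\bigl(h(u_j)+h(u_j')\bigr)\Bigr)=R .
\]
\end{lemma}

\begin{proof}
By the Vandermonde determinant, the vectors $h(v)$ of any $2L$ distinct IDs are linearly independent. The $2^L$ sets $I$ therefore give distinct arguments of $f$. A uniformly random function avoids $R$ on all of them with probability at most $\exp(-2^L/|\mathcal R|)\le e^{-|\mathcal R|}\le e^{-n}$. A union bound over the $2^{O(\log^2n)}$ choices of $y$, the IDs and $R$ completes the proof.
\end{proof}

All players use the lexicographically first such $f$. Every matching $M$ now determines a record
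\[
\rec(M)=f\Bigl(\sum_{v\text{ matched in }M}h(v)\Bigr).
\]
The players can compute it in $O(\lceil\log n/B\rceil)$ rounds by summing vectors of $2L$ words.

The procedure $\Write(R,z)$ tries to change a maximal matching $M$ so that $\rec(M)=R$.
\begin{enumerate}
\item Draw $z$ matched vertices independently and uniformly, and announce them with their mates. By Lemma~\ref{lem:pack}, find a maximal vertex-disjoint family of rotations $(x,v,w)$ at drawn vertices, without performing them. The candidate $(x,v,w)$ is held by the host of $x$. If the family has fewer than $3L$ members, stop. Otherwise, keep $3L$ of them, denoted by $(x_j,v_j,w_j)$.
\item Consider the following augmenting paths:
\begin{itemize}
\item $(x_j,v_j,w_j,y)$, where $y\ne x_j$ is a free neighbor of $w_j$;
\item $(x_j,v_j,w_j,w_{j'},v_{j'},x_{j'})$, where $w_j$ and $w_{j'}$ are adjacent.
\end{itemize}
The first is known to the host of $y$, and the second to the host of $w_j$. Apply Lemma~\ref{lem:pack} to their pairs of endpoints, with $S=\{x_1,\dots,x_{3L}\}$. This gives a maximal family $\mathcal A$ of these paths with disjoint pairs of endpoints.
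\item If $|\mathcal A|\ge L$, choose $L$ paths of $\mathcal A$, and call the augmentations along them \emph{switches}. Otherwise, augment along all paths of $\mathcal A$, choose $L$ indices $j$ for which $x_j$ is still free, and call the rotations $(x_j,v_j,w_j)$ \emph{switches}.
\item Perform a subset of the switches for which the resulting matching has record $R$.
\end{enumerate}

\begin{lemma}\label{lem:write}
Let $M$ be maximal and $C\lambda\le z\le|M|$. Then $\Write(R,z)$ is well defined, keeps $M$ maximal, does not decrease $|M|$, and causes at most $9\lambda$ disturbances. It takes $O(\tau(z))$ rounds w.h.p. If $M$ is deficient, then with probability at least $1-\xi$ it ends with $\rec(M)=R$.
\end{lemma}

\begin{proof}
If the procedure stops in Step~1, it changes nothing. Suppose that it continues. The vertices $v_j$ and $w_j$ occur only in paths that have $x_j$ as an endpoint, so the paths of $\mathcal A$ are vertex-disjoint. Augmenting along any of them only shrinks the set of free vertices, and so preserves maximality.

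If $|\mathcal A|<L$, then more than $3L-2L=L$ of the vertices $x_j$ remain free after the augmentations. For these indices, the edges $\{v_j,w_j\}$ are still matched. Since $\mathcal A$ is maximal, each such $w_j$ has no free neighbor other than possibly $x_j$, and no two such vertices $w_j$ are adjacent. Hence any subset of the chosen rotations preserves maximality.

In both cases, the $L$ switches are vertex-disjoint, and each changes exactly two vertices from free to matched or conversely. A switch with vertices $u,u'$ therefore adds $h(u)+h(u')$ to the argument of $f$. By Lemma~\ref{lem:decoder}, the subset required in Step~4 exists, and all players can find the same one after summing $h$ over the matched vertices. At most $L$ augmentations and $L$ rotations are performed, which causes at most $6L+3L\le9\lambda$ disturbances. The time bound follows from Lemmas~\ref{lem:spread} and~\ref{lem:pack}.

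It remains to show that Step~1 is unlikely to stop when $M$ is deficient. The first three vertices of the paths in Lemma~\ref{lem:paths} form at least $\eta|M|/2$ disjoint rotations. Since $|M|\ge C\lambda$, we have $9L\le\eta|M|/4$. As long as fewer than $9L$ of the middle vertices of these rotations have been drawn, each draw finds a new one with probability at least $\eta/8$. As $\eta z/8\ge18\lambda$, the bound~\eqref{eq:chernoff} shows that $9L$ of them are drawn, except with probability $e^{-2\lambda}\le\xi$. A maximal family must intersect each of these $9L$ disjoint triples, and each of its members intersects at most three. So it has at least $3L$ members.
\end{proof}

\subsection{The Update Procedure}\label{sec:update}

The players respond to a batch of $\ell$ updates as follows.
\begin{enumerate}
\item Compute $(\chi,i,a)=\rec(M)$, where $M$ is the output left by the previous batch.
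\item Spread the batch, remove the deleted edges from $M$, and call $\Repair$ on the endpoints of the batch.
\item Let $z=C(\ell+\lambda)$. If $z>\lfloor|M|/K_t\rfloor$, call $\Recompute$ and stop.
\item Let $q=\lfloor|M|/K_i\rfloor$, call $\Pull(\chi,i,z)$, and increase $a$ by $z$. If $a\ge q$, set $a=0$ and increase $i$ by one. If now $i=t+1$, then \emph{restart}: set $i=1$, and let $P_1$ draw and announce a new coloring $\chi$ from the list.
\item Call $\Write((\chi,i,a),z)$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The procedure uses only the input and the previous output, so it is memoryless. In Step~2, an edge between free vertices is either new or incident to a deleted matched edge. Thus $\Repair$ restores maximality, and the later steps preserve it. If $\Recompute$ is called, then $|M|<K_tz=O(\ell+\log n)$. Hence every step takes $O(\tau(\ell+\log n))$ rounds w.h.p., regardless of the history.

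We turn to the approximation ratio. The calls of $\Pull$ after a restart form a phase in the sense of Definition~\ref{def:phase}, as long as $\Recompute$ is not called and the record is stored correctly. If either condition is violated, we regard the phase as never completed. Say that a batch \emph{fails} if one of the following happens:
\begin{itemize}
\item $\Recompute$ returns a deficient matching;
\item $\Write$ is called on a deficient matching and does not store its record; or
\item a restart occurs at a deficient matching of size $\nu$, and the ensuing phase is completed with at most $\gamma\nu$ disturbances.
\end{itemize}
By Lemmas~\ref{lem:phase}, \ref{lem:recompute} and~\ref{lem:write}, each batch fails with probability $O(n^{-c-3})$. Fix $J$. W.h.p., no batch $j$ with $J-n<j\le J$ fails, and we assume this from now on.

Let $G_j$ and $M_j$ be the graph and the output after batch $j$. The initial empty matching $M_0$ is not deficient. Let $j_0\le J$ be the largest index such that $M_{j_0}$ is not deficient or $j_0=J-n$. If $j_0=J$, we are done. Otherwise, every batch $j$ with $j_0<j\le J$ ends with a deficient matching. Such a batch does not call $\Recompute$. Since $\Write$ does not decrease $|M|$, the matching is also deficient after Step~4, and so the record is stored correctly. The record read in batch $j_0+1$ may be arbitrary.

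Cut the execution of batches $j_0+1,\dots,J$ into \emph{pieces} at the restarts. Consider a piece with $u$ updates and $d$ calls of $\Pull$. The updates of a batch lie in the same piece as its call of $\Pull$, so the values of $z$ in these calls add up to
\[
Z=C(u+\lambda d).
\]
Let $m^*$ be the largest size of the matching at the start of one of these calls. The calls of stage $i$ in the piece, excluding the last one, contribute at most $m^*/K_i$ to $Z$, and so does the last one. This holds for any initial record. Therefore
\begin{equation}\label{eq:piece}
Cu\le Z\le\sum_{i=1}^t\frac{2m^*}{K_i}\le m^* .
\end{equation}

Every piece other than the first and the last is a completed phase that begins with a deficient matching, say of size $\nu$. Let $g$ be the total increase of $|M|$ caused by $\Repair$ and $\Write$ in such a piece. The piece contains $d$ calls of $\Write$, so it has at most $2u+2g+9\lambda d\le2g+9Z/C$ disturbances. It also has more than $\gamma\nu$ disturbances, and~\eqref{eq:piece} gives $Z\le m^*\le\nu+g$. Hence $2g+9Z/C>\gamma(Z-g)$. As $\gamma=16/C\le1$, we get $3g>7Z/C\ge7u$, and in particular
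\begin{equation}\label{eq:gain}
g\ge2u .
\end{equation}

Now consider the potential $\Psi=(1-\eta)\mu(G)-|M|$, with value $\Psi_j$ after batch $j$. Each update increases $\Psi$ by at most one, each edge gained decreases it by one, and rotations do not change it. Let $U$ be the number of updates in batches $j_0+1,\dots,J$, and let $U'$ be the number of those that lie in the first or last piece. Every graph in this interval has matching number at most $\mu(G_J)+U$, so~\eqref{eq:piece} gives $U'\le2(\mu(G_J)+U)/C$. By~\eqref{eq:gain}, the other pieces decrease $\Psi$ by at least $U-U'$ in total. Using $4/C\le\eta\le\frac12$, we obtain
\[
\Psi_J\le\Psi_{j_0}+2U'-U\le\Psi_{j_0}+\eta\,\mu(G_J)-U/2 .
\]
If $M_{j_0}$ is not deficient, then $\Psi_{j_0}\le0$. Otherwise $j_0=J-n$, and so $U\ge n$ and $\Psi_{j_0}\le n/2\le U/2$. In both cases $\Psi_J\le\eta\,\mu(G_J)$, which means that $|M_J|\ge(1-2\eta)\mu(G_J)=(1-\eps)\mu(G_J)$.
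\end{proof}

\section{Incremental Matching without 3-Augmenting Paths under Batch-Dynamic Updates}

We now restrict the adversary to insertions and prove Result~\ref{res:2}.

\begin{theorem}\label{thm:inc}
There is a memoryless Las Vegas $\kclique$ algorithm that maintains a maximal matching without 3-augmenting paths under batches of edge insertions, against an adaptive adversary. A batch of $\ell$ insertions is processed in $O(\tau(\ell+\log n))$ rounds w.h.p.
\end{theorem}

\subsection{Description and Analysis of the Algorithm}

The algorithm of~\cite{RZ} processes about $\sqrt B$ insertions at a time and collects an induced subgraph around them at one player. We avoid collecting a subgraph. Once the batch has been announced, every 3-augmenting path is already known to some player, and so Lemma~\ref{lem:pack} applies to the whole batch.

Let $M_0$ be the matching before the batch, and call the inserted edges \emph{new}.
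\begin{enumerate}
\item Spread the new edges and the mates of their endpoints. All players go through the new edges in the same order, and add each to the matching if both of its endpoints are free. Let $M_1$ be the result.
\item Let $S$ consist of the endpoints of the new edges and their mates in $M_1$. For every 3-augmenting path $(y,v,w,x)$ of $M_1$ in which $\{y,v\}$ is new, the host of $x$ forms a candidate. Find a maximal vertex-disjoint family of these paths by Lemma~\ref{lem:pack}, and augment along them. Output the resulting matching $M_2$.
\end{enumerate}
In Step~2, the vertices $y$, $v$ and $w$ lie in $S$. All players know the first two edges of the path, and the host of $x$ knows the third. So this player can indeed form the candidate.

\begin{lemma}\label{lem:new}
The matching $M_1$ is maximal, and each of its 3-augmenting paths begins or ends with a new edge.
\end{lemma}

\begin{proof}
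Since $M_0$ was maximal, every edge between vertices that are free in $M_0$ is new. Hence $M_1$ is maximal. Let $(y,v,w,x)$ be a 3-augmenting path of $M_1$. Its endpoints are also free in $M_0$. If $\{v,w\}\in M_0$, then one of the two outer edges is new, because $M_0$ had no 3-augmenting path before the batch. Otherwise, $v$ is free in $M_0$, and so $\{y,v\}$ is new.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inc}]
The algorithm is memoryless. Since $|S|\le4\ell$, the time bound follows from Lemmas~\ref{lem:spread} and~\ref{lem:pack}. Every vertex that is free in $M_2$ is free in $M_1$, so $M_2$ is maximal.

Suppose that $M_2$ has a 3-augmenting path $(y,v,w,x)$. If $\{v,w\}\in M_1$, then this is a 3-augmenting path of $M_1$ that is disjoint from all the chosen paths. By Lemma~\ref{lem:new}, it or its reverse was a candidate, which contradicts the maximality of the family. If $\{v,w\}\notin M_1$, then this edge is an outer edge of a chosen path, so $v$ or $w$ is free in $M_1$. That vertex is adjacent to $y$ or $x$, which contradicts the maximality of $M_1$.
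\end{proof}

\subsection{Lower Bounds under Edge Insertions}

As in~\cite{LRZ,RZ}, we bound the information that a single player must receive. In our construction, the output of this player has to identify $\ell$ vertices within a much larger set, which yields the extra logarithmic factor in part~(a).

\begin{theorem}\label{thm:lb}
Fix $\eps<\frac14$, and let $\ell_0\le\ell\le n/(3k)$, where $\ell_0$ is a sufficiently large constant depending on $\eps$. Consider a $\kclique$ algorithm, with no restriction on its memory, for batches of at most $\ell$ insertions. Suppose that for each batch, with probability at least $\frac12$, it produces a valid output within $T$ rounds.
\begin{enumerate}
\item[(a)] If the valid outputs are the maximal matchings without 3-augmenting paths, then $T=\Omega\bigl(\frac{\ell\log(n/(k\ell))}{\beta k\log n}\bigr)$.
\item[(b)] If the valid outputs are the $(1-\eps)$-approximate matchings, then $T=\Omega\bigl(\frac{\ell}{\beta k\log n}\bigr)$.
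\end{enumerate}
\end{theorem}

\begin{proof}
Let $d=\lfloor n/(3k)\rfloor$ for part (a), and $d=\ell$ for part (b). Partition the vertices as evenly as possible. Choose a set $X$ of $d$ vertices hosted by $P_1$. Choose disjoint sets $Y$ and $Z$ of $d+\ell$ and $\ell$ vertices hosted by $P_2$, which is possible because $d+2\ell\le\lfloor n/k\rfloor$. The adversary first inserts all edges between $X$ and $Y$, using as many batches as needed. It then picks a uniformly random set $Q\subseteq Y$ of size $\ell$. In the last batch, it inserts a perfect matching between $Q$ and $Z$.

By averaging, we can fix all random bits of the algorithm so that it succeeds on the last batch for at least half of the sets $Q$. The state of $P_1$ before this batch does not depend on $Q$, and $P_1$ sees none of the inserted edges. Its output after $T$ rounds is thus determined by the messages it receives, and takes at most $2^{O(TB\log n)}$ values. Suppose that each output of $P_1$ extends to a valid matching for at most a $\pi$ fraction of the sets $Q$. Then
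\begin{equation}\label{eq:count}
2^{O(TB\log n)}\cdot\pi\ge\tfrac12 .
\end{equation}
To bound $\pi$, let $Y'\subseteq Y$ be the set of mates of $X$, which is determined by the output of $P_1$.

For (a), we claim that $Y'=Y\setminus Q$ in every valid matching. Suppose that some $z\in Z$ is free. By maximality, its neighbor $y\in Q$ is matched to some $x\in X$. At most $d+\ell-1$ vertices of $Y$ are matched, so some $y'\in Y$ is free. Then $(y',x,y,z)$ is a 3-augmenting path, a contradiction. Hence $Q$ is matched to $Z$. The sets $X$ and $Y\setminus Q$ have the same size and are completely joined, so by maximality they are matched to each other. This proves the claim. We may therefore take $\pi=1/\binom{d+\ell}{\ell}\le(1+d/\ell)^{-\ell}$. Since $1+d/\ell\ge\max\{2,n/(3k\ell)\}$, we have $\log(1/\pi)=\Omega(\ell\log(n/(k\ell)))$, and~\eqref{eq:count} gives (a).

For (b), the maximum matching has size $2\ell$, while the output has size at most $|Y'\cup Q|$. Extend $Y'$ to a fixed set $Y''\subseteq Y$ of size $\ell$. A valid output requires $|Y''\cup Q|\ge(1-\eps)2\ell$, that is, $|Y''\cap Q|\le2\eps\ell$. For a fixed $Y''$, the mean of $|Y''\cap Q|$ is $\ell/2$. By Hoeffding's inequality for sampling without replacement~\cite{Hoe}, we may take $\pi=\exp(-2(\frac12-2\eps)^2\ell)$. Now~\eqref{eq:count} gives (b).
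\end{proof}

Finally, suppose that $B\log B+\log n\le\ell\le(n/k)^{1-\delta}$ for a constant $\delta>0$. Then $\tau(\ell+\log n)=O(\ell/B)$. Moreover, $k\le\ell\le n/k$ implies $n/k\ge\sqrt n$, so that $n/(k\ell)\ge n^{\delta/2}$. Theorem~\ref{thm:lb} therefore applies. In this range, Theorem~\ref{thm:inc} is optimal up to a constant factor and, for $\eps<\frac14$, Theorem~\ref{thm:main} is optimal up to a factor of $O(\log n)$.

\end{document}
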